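\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Cellular binary trees match the best grid histogram\\ for monotone densities in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} Let $f$ be a density on the unit cube of $\mathbf R^d$ that is non-increasing in each coordinate. We study a greedy tree histogram: a box is halved in the direction in which its two halves differ most in cardinality, provided that the difference exceeds a fixed multiple of the square root of the box's cardinality. For $d=1$, Devroye and Hamdan bounded the expected $L_1$ error by $O(B^{2/3}n^{-1/3})$ when $f\le B$. We prove the bound $O((\log^d(1+B)/n)^{1/(d+2)})$ for every $d$. This is the minimax order in both $n$ and $B$, although the rule uses neither. More generally, for each $f$, bounded or not, the error is within a constant factor of that of the best product-grid histogram, up to $O(n^{-1/2})$. If $f$ depends on only $s$ unknown coordinates, then $s$ replaces $d$ in the rate, and $d$ enters only logarithmically.

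\smallskip
\noindent{\bf MSC2020 subject classification.} Primary 62G07, 62C20; secondary 60J80, 68W40.

\section{Introduction}

Suppose that $X_1,\dots,X_n$ are independent with an unknown density $f$ on $[0,1)^d$. Every finite partition of the cube into boxes defines a histogram, equal to
\[
\frac{N(C)}{n\lambda(C)}
\]
on the box $C$, where $N(C)$ counts the data points in $C$ and $\lambda$ is Lebesgue measure. A recursive construction of the partition is called \emph{cellular} if each box decides whether and how to split from its own points alone, without access to $n$. The notion comes from work on classification by Biau and Devroye (2013 \cite{BD13}).

Devroye and Hamdan (2022 \cite{DH}) analyzed the cellular rule that halves an interval when the cardinalities of its halves satisfy $N_1-N_2>\gamma\sqrt{N_1+N_2}$, for a constant $\gamma>1$. Their main theorem says that, for non-increasing $f\le B$ and large $n$, the resulting histogram $f_n$ satisfies
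\begin{equation}\label{eq:DH}
\E\left\{\int|f_n-f|\right\}=O\left(\frac{B^{2/3}}{n^{1/3}}\right).
\end{equation}
A two-sided form of the rule had been proposed for discrete densities by Devroye and Reddad (2019 \cite{DR}), who analyzed an idealized tree in which counts are replaced by their expectations. Both papers suggest an extension to \emph{block decreasing} densities, those that are non-increasing in each coordinate.

The benchmark for such an extension is known. Put $S=\log(1+B)$. There are positive constants $a_1,a_2,a_3$, depending only on $d$, such that the minimax expected $L_1$ error over block decreasing densities bounded by $B$ is at least
\begin{equation}\label{eq:lower}
a_1\left(\frac{S^d}{n}\right)^{1/(d+2)}\qquad\text{when } a_2\le S\le a_3n^{1/d}
\end{equation}
(Biau and Devroye, 2003 \cite{BD03}; for $d=1$, Birg\'e, 1987 \cite{B87a}). This order is attained by histograms with geometrically growing bins tuned to $B$ and $n$ \cite{B87b,BD03}, and by a variable kernel estimate whose parameters can be selected from the data \cite{BD03}. On the line, Birg\'e (1989 \cite{B89}) also obtained a bound for Grenander's estimate at each individual density, in terms of the best balance of bias and variation over all partitions.

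We show that one cellular rule, which reduces to that of \cite{DH} when $d=1$, has both kinds of guarantee in every dimension. It attains the order \eqref{eq:lower}, and at every block decreasing density it competes with the best product grid, whatever the break points of that grid. It adapts to irrelevant coordinates. At smooth densities with negative partial derivatives, it competes asymptotically with all partitions into boxes. We also show that quadtrees, one of the extensions mentioned in \cite{DH}, lose a power of $B$.

Greedy trees in several dimensions have been studied from other angles. Blanc, Lange and Tan (2020 \cite{BLT}) obtain quasi-polynomial size guarantees for monotone classifiers. Like them, we use the fact that the variation of a monotone function can be seen from a median cut in some coordinate. Xu, Cai and Tan (2026 \cite{XCT}) obtain rates for CART that are optimal up to logarithms, under structural conditions and with a threshold that depends on $n$. Sha, Yu and Fong (2026 \cite{SYF}) treat a greedy Bayesian density tree for densities bounded away from zero and infinity, under an identifiability condition. The last two analyses work above a noise level of order $(\log n)/n$, where the choice of split is reliable. A cellular rule with a fixed threshold makes many splits that are due to noise, and these have to be controlled to get a bound without $\log n$.

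The proof has two parts. First, we follow the tree until it is about to cut through the cells of a fixed grid. The greedy choice of direction forces the boxes reached at that moment to have small total bias. Second, we bound the error caused by all later splits. For $d\ge2$, the counts that a box examines in the directions it does not choose are used again by its descendants, so the Galton--Watson comparison of \cite{DH} does not apply directly. We bound the error of all possible subtrees at once by an exponential moment.

\section{An estimate of complexity two in each coordinate}

A box $C$ is a product of half-open intervals $I_1(C),\dots,I_d(C)$. It is \emph{dyadic} if each side has the form $[i2^{-\ell},(i+1)2^{-\ell})$. Let $C_j'$ and $C_j''$ be its lower and upper halves in direction $j$, and put
\[
\Delta_j(C)=N(C_j')-N(C_j'').
\]
Starting from $[0,1)^d$, we apply the following rule, breaking ties by the smallest index:
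\[
\text{if }\max_j\Delta_j(C)>\gamma\sqrt{N(C)},\text{ halve $C$ in a direction that attains the maximum.}
\]
Let $T_n$ be the resulting tree, $L$ its set of leaves, and $f_n$ the histogram on $L$. Throughout, logarithms are natural and
\[
\gamma\ge\gamma_d:=\max\big(1,\,3\sqrt{\log d}\,\big).
\]
A box with at most one point is never split. Almost surely, any two data points differ in every coordinate, so $T_n$ is finite.

For $1\le s\le d$, let $\M^s$ be the class of block decreasing densities on $[0,1)^d$ that depend on at most $s$ coordinates, and let $\M^s_B$ consist of those bounded by $B$. Thus $\M^d$ contains all block decreasing densities. In the next three theorems, $c$ is a universal constant.

\begin{thm}\label{thm:minimax}
For all $n\ge1$, $B\ge1$ and $1\le s\le d$,
\[
\sup_{f\in\M^s_B}\E\left\{\int|f_n-f|\right\}\le c^s\left(\frac{\gamma^2\log^s(1+B)}{n}\right)^{1/(s+2)}.
\]
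\end{thm}

For $s=d$, this matches \eqref{eq:lower} up to a factor that depends only on $d$ and $\gamma$. For $d=1$, it replaces $B^{2/3}$ in \eqref{eq:DH} by $\log^{1/3}(1+B)$, for the same estimate and every $n$. With $\gamma=\gamma_d$, the ambient dimension costs only a factor of order $(\log 2d)^{1/(s+2)}$.

Theorem \ref{thm:minimax} follows from a bound for individual densities. A \emph{grid} is a product of $d$ finite partitions of $[0,1)$ into arbitrary intervals. For a fixed partition $\Pi$ into boxes, let $r_n(\Pi)$ be the expected $L_1$ error of the histogram on $\Pi$. If $g\ge0$ is constant on each cell of $\Pi$, put
\[
\rho(\Pi,g)=\int|f-g|+\gamma\sum_{A\in\Pi}\sqrt{\frac1n\int_Ag}.
\]

\begin{thm}\label{thm:oracle}
Let $f\in\M^s$ and $n\ge1$. For every grid $\Pi$ and every $g\ge0$ that is constant on its cells,
\begin{equation}\label{eq:oracle1}
\E\left\{\int|f_n-f|\right\}\le c^s\rho(\Pi,g).
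\end{equation}
Consequently,
\begin{equation}\label{eq:oracle2}
\E\left\{\int|f_n-f|\right\}\le3c^s\gamma\left(\inf_{\text{\rm grids }\Pi}r_n(\Pi)+\frac1{\sqrt n}\right).
\end{equation}
\end{thm}

\begin{rem}
Step functions on grids are dense in $L_1$, so $f_n$ is consistent for every block decreasing density, bounded or not. If $f$ is constant on the cells of a grid with $k$ cells, then taking $g=f$ gives the bound $c^s\gamma\sqrt{k/n}$, even if the break points are not dyadic.
\end{rem}

The shape of the best cells may vary over the cube in a way that no grid can follow. For smooth densities, the tree follows it.

\begin{thm}\label{thm:smooth}
Let $f$ be a continuously differentiable density on $[0,1]^d$, with $f>0$ and $\partial_jf<0$ everywhere for all $j$. Put $H=(f\prod_j|\partial_jf|)^{1/(d+2)}$. Then
\[
\limsup_{n\to\infty}\,n^{1/(d+2)}\,\E\left\{\int|f_n-f|\right\}\le c^d\gamma^{2/(d+2)}\int H.
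\]
On the other hand, for all large $n$, every partition $\Pi$ into boxes has $r_n(\Pi)\ge\frac18n^{-1/(d+2)}\int H$.
\end{thm}

The product of the partial derivatives plays the same role in deterministic approximation on rectangles (Cohen and Mirebeau, 2009 \cite{CM}). Two negative results complete the picture. The first shows that a box must be allowed to choose its direction. The second shows that \eqref{eq:oracle2} cannot be extended from grids to all partitions.

\begin{prop}\label{prop:quad}
Let $d\ge2$, $B\ge2$ and $f(x)=B(1-Bx_1/2)_+$. For all large $n$, every histogram on a partition into dyadic cubes, however it is chosen from the data, has expected $L_1$ error at least $\frac1{64}(B^{d-1}/n)^{1/(d+2)}$.
\end{prop}

\begin{prop}\label{prop:limit}
Let $d=2$. For every $M$, there are $f\in\M^2_3$ and a partition $\Pi$ into dyadic boxes such that $\E\{\int|f_n-f|\}\ge M(r_n(\Pi)+n^{-1/2})$ for all large $n$.
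\end{prop}

Theorem \ref{thm:smooth} and both propositions are proved in the appendix.

\section{Block decreasing densities: algorithm and time complexity}

The tree is produced by calling the following procedure on the unit cube and the whole sample.

\begin{algorithm}[h]
\caption{Cellular partitioning of a box}
\begin{algorithmic}[1]
\Procedure{Grow}{$C,\mathcal X$}\Comment{$\mathcal X$ lists the points in $C$}
\State compute $\Delta_1(C),\dots,\Delta_d(C)$ and the first maximizing index $j$
\If{$\Delta_j(C)>\gamma\sqrt{|\mathcal X|}$}
\State \Call{Grow}{$C_j',\mathcal X\cap C_j'$}
\State \Call{Grow}{$C_j'',\mathcal X\cap C_j''$}
\Else
\State record the leaf $C$ and its count $|\mathcal X|$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{prop}
If $f\le B$, then $T_n$ has expected height $O(d+\log(nB))$, and the expected running time on unsorted data is $O(dn(d+\log(nB)))$.
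\end{prop}
\begin{proof}
If the height exceeds $\ell$, then two points share a dyadic box of volume $2^{-\ell}$. Such boxes have $\binom{\ell+d-1}{d-1}\le2^{\ell/2}(1-2^{-1/2})^{-d}$ possible shapes, so this event has probability at most $n^2B4^d2^{-\ell/2}$. This gives the bound on the height. Each level takes time $O(dn)$.
\end{proof}

\section{The trees below a fixed box}

\subsection{Setting and main proposition}

From now on, $f\in\M^s$, and we number the coordinates so that $f$ depends on the first $s$ only. The proofs do not depend on how ties are broken. For a box $C$, write
\[
p(C)=\int_Cf,\quad f(C)=\frac{p(C)}{\lambda(C)},\quad\delta_j(C)=p(C_j')-p(C_j''),\quad\delta(C)=\max_j\delta_j(C).
\]
Then $\delta_j(C)=0$ for $j>s$, and
\begin{equation}\label{eq:trivial}
0\le\delta_j(C)\le\int_C|f-a|\qquad\text{for every constant }a.
\end{equation}

A finite tree obtained by successively halving a dyadic box is \emph{admissible} if $\Delta_j(C)>\gamma_d\sqrt{N(C)}$ whenever a node $C$ is halved in direction $j$. The direction need not be the greedy one, and the tree may stop anywhere. The subtree of $T_n$ below any node is admissible. For a dyadic box $R$, define
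\[
V(R)=\sup\sum_{\text{leaves }D}|N(D)-np(D)|,
\]
where the supremum is over admissible trees with root $R$. We fix the constants
\[
\epsilon=10^{-3},\qquad K=4\cdot400^s/\epsilon^2.
\]

\begin{prop}\label{prop:main}
For every dyadic box $R$, the variable $Y(R)=\big(V(R)-3Ksn\delta(R)\big)_+$ satisfies
\[
\E\{Y(R)\}\le K\gamma_d\sqrt{np(R)}.
\]
\end{prop}

\subsection{Preliminary lemmas}

Fix $R$. A dyadic subinterval of $I_j(R)$ is \emph{inner} if it has no endpoint in common with $I_j(R)$. Let $C[j,J]$ denote the box $C$ with its $j$-th side replaced by $J$. For $d=1$, the first inequality below is due to Devroye and Hamdan \cite{DH}.

\begin{lem}\label{lem:mono}
We have
\[
\int_R|f-f(R)|\le2s\delta(R)\qquad\text{and}\qquad\sum_{\text{\rm inner }J\subseteq I_j(R)}\delta_j(R[j,J])\le\delta_j(R)\quad\text{for each }j.
\]
\end{lem}
\begin{proof}
Consider first the function $h=\mathbf 1_{[0,x)}$ on $[0,1)$. The difference between its integrals over the halves of $[0,1)$ is $v=\min(x,1-x)$, and its $L_1$ distance to its mean is $2x(1-x)\le2v$. The difference over the halves of a dyadic interval $J$ is zero if $x\notin J$, and at most $\lambda(J)/2$ otherwise. An inner $J$ containing $x$ has $\lambda(J)\le v$, and there is at most one of each length. So the differences over inner intervals sum to at most $v$.

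Every integrable non-increasing $h\ge0$ is, almost everywhere, the integral $\int_0^\infty\ind{h>y}\,dy$ of such indicators, so both bounds extend to it. Apply them on each line in direction $j$ and integrate over the other coordinates. This gives the second claim. It also gives $\int_R|f-P_jf|\le2\delta_j(R)$, where $P_j$ averages over $I_j(R)$. The $P_j$ are contractions of $L_1(R)$ and $P_1\cdots P_sf=f(R)$, so the first claim follows by telescoping.
\end{proof}

For a dyadic box $C\subseteq R$, define
\[
\mu(C)=\inf_a\int_C|f-a|+\sum_{j=1}^d\ \sum_{\text{inner }J\subseteq I_j(C)}\delta_j(C[j,J]),
\]
where ``inner'' always refers to $R$.

\begin{lem}\label{lem:mu}
We have $\mu(R)\le3s\delta(R)$ and $\delta(C)\le\mu(C)$. For each $j$,
\[
\mu(C_j')+\mu(C_j'')\le\mu(C)-\delta_j(C)\ind{I_j(C)\text{ \rm is inner}}.
\]
\end{lem}
\begin{proof}
The first two claims follow from Lemma \ref{lem:mono} and \eqref{eq:trivial}. For the third, the infima for the two halves add up to at most the infimum for $C$. The terms for each direction $i\ne j$ are additive. In direction $j$, every dyadic subinterval of $I_j(C)$ other than $I_j(C)$ itself lies in exactly one half.
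\end{proof}

We also need a standard bound. Let $p(C)>0$ and $\theta=\delta_j(C)/p(C)$. Given $N(C)=m\ge1$, the variable $\Delta_j(C)$ is a sum of $m$ independent signs with mean $\theta$. By Hoeffding's lemma (see Boucheron, Lugosi and Massart, 2013 \cite{BLM}),
\begin{equation}\label{eq:hoeffding}
Z=\frac{\Delta_j(C)-m\theta}{\sqrt m}\quad\text{satisfies}\quad\E\{e^{aZ}\}\le e^{a^2/2}\quad\text{for all real }a.
\end{equation}
In particular, $\P\{Z>z\}\le e^{-z^2/2}$ for $z\ge0$.

\subsection{Proof of Proposition \ref{prop:main}}

There are three kinds of splits. A split with a weak signal is unlikely. A split of an inner side with a strong signal is paid for by the decrease of $\mu$. Any other split separates one child from a face of $R$, and this can happen at most $2s$ times along a path.

Boxes with $p(C)=0$ are almost surely empty and can be ignored. For dyadic $C\subseteq R$, let
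\[
W_r(C)=\max\sum_{\text{leaves }D}\left|N(D)-N(C)\frac{p(D)}{p(C)}\right|,
\]
where the maximum is over admissible trees with root $C$ and height at most $r$. This depends only on the points in $C$, and $W_r(C)\le2N(C)$. Put
\[
u(C)=\min\left(2,\frac{K\mu(C)}{p(C)}\right),\qquad U_r(C)=\big(W_r(C)-u(C)N(C)\big)_+.
\]
Let $k(C)\le2s$ be the total number of endpoints shared by $I_j(C)$ and $I_j(R)$, over $j\le s$, and set
\[
t=\gamma_d^2,\qquad\sigma(C,m)=\frac{2\cdot20^{k(C)}\sqrt m}{\epsilon\gamma_d}.
\]
We prove by induction on $r$ that for all $C$ and $m\ge1$,
\begin{equation}\label{eq:induction}
\E\left\{\exp\left(\frac{U_r(C)}{\sigma(C,m)}\right)\,\Big|\,N(C)=m\right\}\le e^{t/2}.
\end{equation}
This is clear if $r=0$ or $u(C)=2$, because then $U_r(C)=0$. Assume it for $r$, take $C$ with $u(C)<2$, condition on $N(C)=m$, and write $\sigma=\sigma(C,m)$.

Consider a direction $j$, with halves $C',C''$ and counts $N',N''$, and let $\theta$ and $Z$ be as in \eqref{eq:hoeffding}. By Lemma \ref{lem:mu}, $\theta<2/K$, so both halves have positive probability. We have
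\[
N'=m\frac{p(C')}{p(C)}+\frac{\sqrt mZ}2,\qquad N''=m\frac{p(C'')}{p(C)}-\frac{\sqrt mZ}2.
\]
By the triangle inequality, a tree whose first split is in direction $j$ contributes at most $\sqrt m|Z|+W_r(C')+W_r(C'')$ to the maximum that defines $W_{r+1}(C)$. Lemma \ref{lem:mu} and $|u(C')-u(C'')|\le2$ give
\[
u(C')N'+u(C'')N''\le u(C)m-Km\theta\ind{I_j(C)\text{ is inner}}+\sqrt m|Z|.
\]
Hence $U_{r+1}(C)\le\max_j\ind{\Delta_j(C)>\gamma_d\sqrt m}(G_j)_+$, where
\[
G_j=2\sqrt m|Z|+U_r(C')+U_r(C'')-Km\theta\ind{I_j(C)\text{ is inner}}.
\]
It therefore suffices to show that for each $j$,
\[
q_j:=\E\left\{\ind{\Delta_j(C)>\gamma_d\sqrt m}\big(e^{G_j/\sigma}-1\big)_+\right\}\le b:=\frac{e^{t/2}-1}d.
\]
If $d=1$, then $t=1$ and $b>0.648$. If $d\ge2$, then $e^t=d^9$ and $b\ge d^{3.5}-1$.

Given $N'$, the points in $C'$ and in $C''$ form independent samples from the normalized restrictions of $f$. Both $\sigma'=\sigma(C',N')$ and $\sigma''=\sigma(C'',N'')$ are at most $\sigma$. The induction hypothesis and Jensen's inequality give
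\begin{equation}\label{eq:children}
\E\left\{\exp\left(\frac{U_r(C')+U_r(C'')}\sigma\right)\,\Big|\,N'\right\}\le\exp\left(\frac t2\cdot\frac{\sigma'+\sigma''}\sigma\right)\le e^{t/\sqrt2}.
\end{equation}
This remains true if a half is empty, since its $U_r$ is then zero. Also, $2\sqrt m|Z|/\sigma\le\epsilon\gamma_d|Z|$, and by \eqref{eq:hoeffding} and Jensen's inequality,
\begin{equation}\label{eq:absZ}
\E\{e^{2\epsilon\gamma_d|Z|}\}\le(2e^{t/2})^{2\epsilon}\le e^{0.003t}.
\end{equation}

\smallskip
\noindent\emph{Case 1: $\theta\sqrt m\le\epsilon\gamma_d$.} This covers all $j>s$. A split requires $Z>z:=(1-\epsilon)\gamma_d$. For $y\ge0$, we have $\P\{Z>z+y\}\le e^{-z^2/2}e^{-zy}$. Using \eqref{eq:children} and integrating this tail,
\begin{align*}
q_j&\le\E\left\{\ind{Z>z}\big(e^{t/\sqrt2+\epsilon\gamma_dZ}-1\big)\right\}\\
&\le e^{-z^2/2}\left(\frac{1-\epsilon}{1-2\epsilon}\,e^{t/\sqrt2+\epsilon\gamma_dz}-1\right)\le e^{-0.499t}\big(e^{0.711t}-1\big).
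\end{align*}
This is less than $0.63$ if $d=1$, and less than $d^2\le d^{3.5}-1$ if $d\ge2$.

\smallskip
\noindent\emph{Case 2: $\theta\sqrt m>\epsilon\gamma_d$ and $I_j(C)$ is inner.} Here $Km\theta/\sigma\ge K\epsilon^2t/(2\cdot400^s)=2t$. By \eqref{eq:children} and \eqref{eq:absZ},
\[
q_j\le e^{t/\sqrt2+0.003t-2t}\le e^{-1}<b.
\]

\noindent\emph{Case 3: $\theta\sqrt m>\epsilon\gamma_d$ and $I_j(C)$ is not inner.} Then $j\le s$, and at least one half has a smaller value of $k$ than $C$. Since $\max(N',N'')\le\frac m2(1+\theta+|Z|/\sqrt m)$ and $\theta<2/K$,
\[
\frac{\sigma'+\sigma''}\sigma\le\frac{21}{20\sqrt2}\left(1+\frac\theta2+\frac{|Z|}{2\sqrt m}\right)\le\frac34+\frac{|Z|}{\sqrt m}.
\]
Moreover, $\sqrt m>K\epsilon\gamma_d/2\ge\gamma_d/\epsilon$, so $t|Z|/\sqrt m\le\epsilon\gamma_d|Z|$. Drop the indicator in $q_j$, and apply the first inequality of \eqref{eq:children} and then \eqref{eq:absZ}:
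\[
q_j\le e^{3t/8}\,\E\{e^{2\epsilon\gamma_d|Z|}\}-1\le e^{0.38t}-1.
\]
This is less than $b$ if $d=1$, and equals $d^{3.42}-1\le b$ if $d\ge2$.

\smallskip
This proves \eqref{eq:induction}. Let $W$ and $U$ be the increasing limits of $W_r(R)$ and $U_r(R)$. By Jensen's inequality and monotone convergence,
\[
\E\{U\}\le\frac t2\,\E\{\sigma(R,N(R))\}\le\frac{400^s\gamma_d}\epsilon\sqrt{np(R)}.
\]
Now $V(R)\le W+|N(R)-np(R)|$ and $W\le U+u(R)N(R)$. By Lemma \ref{lem:mu},
\[
u(R)N(R)\le3Ksn\delta(R)+2|N(R)-np(R)|.
\]
Thus $Y(R)\le U+3|N(R)-np(R)|$, and the proposition follows on taking expectations.\qed

\section{Proof of Theorems \ref{thm:minimax} and \ref{thm:oracle}}

We first work with dyadic grids. For use in Theorem \ref{thm:smooth}, we allow different grids in different parts of the cube. Partition the cube into finitely many dyadic boxes, called \emph{patches}. On each patch, take a product of finite partitions of its sides into dyadic intervals. Let $\Pi$ be the set of all resulting cells, and assume that $I_j(A)=[0,1)$ for all $A\in\Pi$ and $j>s$. Fix $g\ge0$, constant on the cells, and write $\rho=\rho(\Pi,g)$. The letter $A$ always denotes a cell.

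A dyadic box is \emph{coarse} if it lies in one patch and is a union of cells. For a coarse box $R$ and a direction $j$, there are two possibilities. If $I_j(R)$ consists of at least two intervals of the patch's grid, then both halves of $R$ are coarse. Otherwise, we call $j$ \emph{exhausted}. In that case, neither half contains a coarse box, every $A\subseteq R$ has $I_j(A)=I_j(R)$, and
\begin{equation}\label{eq:exhausted}
\Delta_j(R)=\sum_{A\subseteq R}\Delta_j(A),\qquad\delta_j(R)=\sum_{A\subseteq R}\delta_j(A).
\end{equation}

Let $\cE$ be the event that every path from the root of $T_n$ to a leaf contains a coarse node. With a single patch, $\cE$ always holds. On $\cE$, let $\cR$ be the set of last coarse nodes on these paths. Each $R\in\cR$ is a leaf or is split in an exhausted direction, so $\cR$ is a partition of the cube. As in \cite{DH}, we separate bias from variation:
\[
\int|f_n-f|\le\underbrace{\sum_{D\in L}\int_D|f-f(D)|}_{\text{(I)}}+\underbrace{\frac1n\sum_{D\in L}|N(D)-np(D)|}_{\text{(II)}}.
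\]

\subsection{Upper bound for (I)}

The noise in the random boxes of $\cR$ will be dominated by the noise in the fixed cells. Put
\[
\nu(A)=|N(A)-np(A)|+\max_j|\Delta_j(A)-n\delta_j(A)|,\qquad\psi(x)=\min(x,\gamma\sqrt x).
\]
The function $\psi$ is increasing, concave and subadditive.

\begin{lem}\label{lem:noise}
We have $\sum_A\E\{\psi(N(A))\}\le n\rho$ and $\sum_A\E\{\nu(A)\}\le4n\rho$.
\end{lem}
\begin{proof}
Since $p(A)\le\int_A|f-g|+\int_Ag$, subadditivity gives $\sum_A\psi(np(A))\le n\rho$. The first claim follows by concavity.

For the second, write $N=N(A)$ and $p=p(A)$, and assume $p>0$. From $\nu(A)\le2(N+np)$, we get $\E\{\nu(A)\}\le4np$. Also,
\[
\nu(A)\le2|N-np|+\max_j|\Delta_j(A)-N\delta_j(A)/p|.
\]
By \eqref{eq:hoeffding} and the maximal inequality for sub-Gaussian variables \cite{BLM}, the maximum has conditional mean at most $\sqrt{2N\log(2d)}\le\gamma\sqrt{2N}$ given $N$. So $\E\{\nu(A)\}\le4\gamma\sqrt{np}$. Together, the two bounds give $\E\{\nu(A)\}\le4\psi(np)$.
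\end{proof}

The next lemma is where we use the greedy choice of direction.

\begin{lem}\label{lem:frontier}
We have $\E\{\mathbf 1_{\cE}\sum_{R\in\cR}\delta(R)\}\le10\rho$.
\end{lem}
\begin{proof}
Let $R\in\cR$. For every direction $i$,
\[
n\delta_i(R)\le\Delta_i(R)+\sum_{A\subseteq R}\nu(A).
\]
This follows from \eqref{eq:exhausted} if $i$ is exhausted, and otherwise from the fact that both halves are unions of cells. If $R$ is a leaf, then
\[
\max_i\Delta_i(R)\le\psi(N(R))\le\sum_{A\subseteq R}\psi(N(A)).
\]
If not, the maximum is attained in an exhausted direction $j$. By \eqref{eq:exhausted} and \eqref{eq:trivial},
\[
\max_i\Delta_i(R)=\sum_{A\subseteq R}\Delta_j(A)\le n\int_R|f-g|+\sum_{A\subseteq R}\nu(A).
\]
Summing over $\cR$, we find that on $\cE$,
\[
n\sum_{R\in\cR}\delta(R)\le n\int|f-g|+\sum_A\big(\psi(N(A))+2\nu(A)\big).
\]
Lemma \ref{lem:noise} finishes the proof.
\end{proof}

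For a leaf $D\subseteq R$, we have $\int_D|f-f(D)|\le2\int_D|f-f(R)|$. Lemmas \ref{lem:mono} and \ref{lem:frontier} therefore give
\begin{equation}\label{eq:I}
\E\{\mathbf 1_{\cE}\,\text{(I)}\}\le40s\rho.
\end{equation}

\subsection{Upper bound for (II)}

On $\cE$, the term (II) is at most $n^{-1}\sum_{R\in\cR}V(R)$. Proposition \ref{prop:main} concerns a fixed box, whereas $\cR$ is random, so we sum it over a deterministic family. Call a coarse box $R$ \emph{regular} if $\int_R|g-f(R)|<p(R)/2$.

\begin{lem}\label{lem:regular}
We have $\displaystyle\sum_{R\text{ \rm regular}}\sqrt{p(R)}\le2\cdot4^s\sum_A\sqrt{\int_Ag}$.
\end{lem}
\begin{proof}
If $R$ is regular, then
\[
\sqrt{f(R)}\int_R\sqrt g\ge\int_R\min(g,f(R))\ge\frac{p(R)}2,
\]
so $\sqrt{p(R)}\le2\lambda(R)^{-1/2}\sum_{A\subseteq R}\int_A\sqrt g$. A dyadic box containing $A$ is determined by the number of times each of the first $s$ sides of $A$ is doubled. Hence
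\[
\sum_{R\supseteq A}\lambda(R)^{-1/2}\le(1-2^{-1/2})^{-s}\lambda(A)^{-1/2}\le4^s\lambda(A)^{-1/2}.
\]
Exchange the sums, and note that $\lambda(A)^{-1/2}\int_A\sqrt g=(\int_Ag)^{1/2}$.
\end{proof}

For regular $R$, we use $V(R)\le3Ksn\delta(R)+Y(R)$. If $R$ is coarse but not regular, then Lemma \ref{lem:mono} gives $p(R)\le2\int_R|f-g|+4s\delta(R)$, and so
\[
V(R)\le N(R)+np(R)\le4n\int_R|f-g|+8sn\delta(R)+\sum_{A\subseteq R}\nu(A).
\]
Thus, on $\cE$,
\[
\text{(II)}\le3Ks\sum_{R\in\cR}\delta(R)+4\int|f-g|+\frac1n\sum_A\nu(A)+\frac1n\sum_{R\text{ regular}}Y(R).
\]
Proposition \ref{prop:main} and Lemmas \ref{lem:noise}--\ref{lem:regular} give $\E\{\mathbf 1_{\cE}\,\text{(II)}\}\le(30Ks+8+2K4^s)\rho$. We add \eqref{eq:I} and use $\int|f_n-f|\le2$ outside $\cE$ to obtain
\begin{equation}\label{eq:patch}
\E\left\{\int|f_n-f|\right\}\le10K4^s\rho(\Pi,g)+2\P\{\cE^c\}.
\end{equation}

\subsection{Arbitrary grids: proof of Theorem \ref{thm:oracle}}

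Let $\Pi$ now be any grid. Averaging $g$ over the last $d-s$ coordinates and merging the corresponding cells increases neither term of $\rho$. So we may assume that only the first $s$ coordinates are partitioned.

Up to its endpoints, an interval $I$ is the disjoint union of its maximal dyadic subintervals $J$. At most two of these have any given length, so
\[
\sum_J\sqrt{\lambda(J)}\le\frac2{1-2^{-1/2}}\sqrt{\lambda(I)}\le7\sqrt{\lambda(I)}.
\]
Decompose every interval of the grid in this way. Keep the pieces of length at least $2^{-\ell}$, and cut the rest of each axis into dyadic intervals of length $2^{-\ell}$. This gives a dyadic grid $\Pi_\ell$. Let $g_\ell$ equal $g$ on products of kept pieces and zero elsewhere. Then $g_\ell\to g$ in $L_1$, and $\limsup_\ell\rho(\Pi_\ell,g_\ell)\le7^s\rho(\Pi,g)$. Applying \eqref{eq:patch} with a single patch proves \eqref{eq:oracle1}.

Inequality \eqref{eq:oracle2} is trivial for $n=1$. For $n\ge2$ and a binomial $(n,p)$ variable $N$,
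\begin{equation}\label{eq:mad}
\E\left\{\left|\frac Nn-p\right|\right\}\ge\frac12\min\left(p,\sqrt{\frac pn}\right)\qquad\text{if }p\le\frac12.
\end{equation}
Indeed, for $p<1/n$, the left side equals $2p(1-p)^n\ge p/2$. For $1/n\le p\le1-1/n$, it is at least $\sqrt{p(1-p)/(2n)}$ (Berend and Kontorovich, 2013 \cite{BK}).

By Jensen's inequality, $r_n(\Pi)$ is at least $\sum_A\int_A|f-f(A)|$, and also at least $\sum_A\E\{|N(A)/n-p(A)|\}$. Take $g=f(A)$ on the cells with $p(A)\ge1/n$, and $g=0$ on the others. At most one cell has $p(A)>1/2$, so \eqref{eq:mad} gives $\rho(\Pi,g)\le(1+2\gamma)r_n(\Pi)+\gamma/\sqrt n$. This proves \eqref{eq:oracle2}.\qed

\subsection{The geometric grid: proof of Theorem \ref{thm:minimax}}

We apply \eqref{eq:oracle1} to the grid of Birg\'e \cite{B87b} and of Biau and Devroye \cite{BD03}. Let $\tau=(\gamma^2S^s/n)^{1/(s+2)}$. We may assume that $\tau<1$. Put $k=\lceil S/\tau\rceil$, which is at most $3S/\tau$ because $S\ge\log2$. In each of the first $s$ coordinates, use the break points $x_i=(e^{iS/k}-1)/B$, $0\le i\le k$. They satisfy
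\[
x_i-x_{i-1}=(e^{S/k}-1)(x_{i-1}+1/B)\le2\tau(x_{i-1}+1/B).
\]
Averaging $\mathbf 1_{[0,x)}$ over these intervals changes it in $L_1$ by at most half the length of the interval containing $x$, hence by at most $\tau(x+1/B)$. Integrating over level sets, averaging changes a non-increasing $h$ with $0\le h\le B$ by at most $\tau(\int h+1)$. So averaging in one coordinate changes $f$ by at most $2\tau$.

Let $g=f(A)$ on each cell. By telescoping and the Cauchy--Schwarz inequality,
\[
\rho(\Pi,g)\le2s\tau+\gamma\sqrt{k^s/n}\le(2s+3^{s/2})\tau.
\]
The theorem follows after enlarging $c$.\qed

\section{Conclusion}

Two counts per coordinate are enough for a cellular tree to attain the minimax order for block decreasing densities and to compete with every grid.

The directions of monotonicity need not be known. If the rule uses $|\Delta_j|$ in place of $\Delta_j$, with $\gamma\ge\gamma_{2d}$, then Theorems \ref{thm:minimax} and \ref{thm:oracle} hold for all coordinate reflections of densities in the stated classes. Indeed, that rule commutes with reflections almost surely, so we may assume that $f$ is block decreasing. Lemma \ref{lem:frontier} holds with the same proof. In Proposition \ref{prop:main}, only the bound in Case 1 doubles, and replacing $\gamma_d$ by $\gamma_{2d}$ absorbs this factor.

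Our constants are large and have not been optimized. We do not claim that the dependence on $s$ and $d$ in Theorem \ref{thm:minimax} is the best possible. In view of Proposition \ref{prop:limit}, it would be interesting to know whether some other cellular rule based on a bounded number of counts competes with all partitions into boxes.

\section{Appendix A1: proof of Theorem \ref{thm:smooth}}

Let $0<a_-\le|\partial_jf|\le a_+$ for all $j$. Choose a power of two $\eta<1$ so small that every box with all sides at most $\eta$ has probability at most $1/2$, and that $f$ and each $|\partial_jf|$ vary on it by a factor of at most two. For any box $C$ with side lengths $l_1,\dots,l_d$, the mean value theorem gives
\begin{equation}\label{eq:mvt}
\tfrac14\lambda(C)l_j\inf_C|\partial_jf|\le\delta_j(C)\le\tfrac14\lambda(C)l_j\sup_C|\partial_jf|.
\end{equation}

For the upper bound, use \eqref{eq:patch} with $s=d$ and with the dyadic cubes $Q$ of side $\eta$ as patches. On $Q$, put
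\[
F=\sup_Qf,\qquad a_j=\sup_Q|\partial_jf|,\qquad\tau=\Big(\frac{\gamma^2F}n\prod_ja_j\Big)^{1/(d+2)}.
\]
For large $n$, cut $Q$ into equal cells whose $j$-th side $h_j$ is the power of two in $(\tau/(2a_j),\tau/a_j]$. Let $g=f(A)$ on each cell. The contribution of $Q$ to $\rho$ is at most
\[
\lambda(Q)\left(d\tau+\gamma\sqrt{\frac F{n\prod_jh_j}}\right)\le(d+2^{d/2})\tau\lambda(Q)\le2(d+2^{d/2})\Big(\frac{\gamma^2}n\Big)^{1/(d+2)}\int_QH.
\]

It remains to show that $\P\{\cE^c\}=O(1/n)$. Put $\kappa=a_-/(3a_+)$ and fix an integer $r$ with $(2/\kappa)2^{-r/d}\le\eta$. There are finitely many dyadic boxes of volume at least $2^{-r}$. By Chebyshev's inequality, with probability $1-O(1/n)$, all of them satisfy $|\Delta_j(C)-n\delta_j(C)|\le n\delta_j(C)/2$ for all $j$.

On this event, for large $n$, every node of depth less than $r$ is split. By \eqref{eq:mvt}, the side that is halved is at least $\kappa$ times the longest side. By induction, down to depth $r$, the shortest side of each node is at least $\kappa/2$ times its longest side. Each node of depth $r$ therefore has all sides in $[2^{-r},\eta]$. It lies in one patch and is coarse for large $n$. Thus $\cE$ holds.

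For the lower bound, let $w$ be the expected $L_1$ error of the histogram on a single box $C$. By \eqref{eq:trivial}, $w\ge\delta(C)$, and also $w\ge\E\{|N(C)/n-p(C)|\}$. We claim that for large $n$, uniformly in $C$,
\[
w\ge\tfrac18n^{-1/(d+2)}\int_CH.
\]
If some side exceeds $\eta$, this follows from $w\ge\eta a_-\lambda(C)/4$. If $p(C)<1/n$, it follows from $w\ge p(C)/2\ge\lambda(C)\inf f/2$. In the remaining case, \eqref{eq:mad} and \eqref{eq:mvt} give
\[
w^{d+2}\ge\frac{p(C)}{4n}\prod_j\delta_j(C)\ge\frac{\lambda(C)^{d+2}}{8^{d+1}n}\sup_CH^{d+2}.
\]
This proves the claim. Summing over $C\in\Pi$ completes the proof.\qed

\section{Appendix A2: proof of Proposition \ref{prop:quad}}

Let $h$ be the largest power of two not exceeding $(B^3n)^{-1/(d+2)}$. For large $n$, at least $1/(2Bh^d)$ dyadic cubes $Q$ of side $h$ lie in $\{x_1\le1/B\}$. Each satisfies
\[
\frac{Bh^d}2\le p(Q)\le Bh^d,\qquad\delta_1(Q)=\frac{B^2h^{d+1}}8\le\sqrt{\frac{p(Q)}{32n}}.
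\]
Either $Q$ lies in one cell of the partition, or it is a union of cells. The error on $Q$ is at least $\delta_1(Q)$ in the first case, and at least $|N(Q)/n-p(Q)|$ in the second.

Since $p(Q)\to0$ and $np(Q)\to\infty$ uniformly in $Q$, the central limit theorem shows that $\P\{|N(Q)/n-p(Q)|\ge\delta_1(Q)\}\ge1/2$ for all these cubes once $n$ is large. The expected error is therefore at least
\[
\frac12\cdot\frac1{2Bh^d}\cdot\frac{B^2h^{d+1}}8=\frac{Bh}{32}\ge\frac1{64}\left(\frac{B^{d-1}}n\right)^{1/(d+2)},
\]
as claimed.\qed

\section{Appendix A3: proof of Proposition \ref{prop:limit}}

Let $m\ge2$ and $\eta\le1/2$ be powers of two, and put $k=m/\eta$. Let $f$ be proportional to
\[
\phi(x,y)=\begin{cases}3-\lfloor mx\rfloor/m,&y<1-\eta,\\2-\lfloor k(y-1+\eta)/\eta\rfloor/k,&y\ge1-\eta.\end{cases}
\]
The function $\phi$ is block decreasing with values in $[1,3]$, so $f\in\M^2_3$. Its level sets form a partition $\Pi$ into $m$ lower boxes and $k$ upper strips. The strips have total probability at most $\eta$, so
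\[
r_n(\Pi)\le\frac{\sqrt m+\sqrt{k\eta}}{\sqrt n}=2\sqrt{\frac mn}.
\]

Consider the dyadic boxes $I\times[0,1)$ with $\lambda(I)\ge2/m$. As $\eta\to0$ with $m$ fixed, $\delta_2$ tends to zero on each of them, while $\delta_1$ has a positive limit. Fix $\eta$ so small that $\delta_1>\delta_2$ on all of them.

There are finitely many dyadic boxes of width at least $1/m$ and height at least $\eta/k$. By Lemma \ref{lem:mono} and the law of large numbers, with probability tending to one, the rule splits each of them on which $f$ is not constant, in a direction that maximizes $\delta_j$. Since $\delta_j>0$ in that direction, both children belong to the same finite family. On this event, $f$ is constant on every leaf, and all $m$ columns of width $1/m$ are nodes of $T_n$. Hence each of the $mk$ intersections $A$ of a column with an upper strip is a union of leaves, and
\[
\int|f_n-f|\ge\sum_A|N(A)/n-p(A)|.
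\]
We have $\eta/(3mk)\le p(A)\le1/2$. The central limit theorem and Fatou's lemma give
\[
\liminf_{n\to\infty}\sqrt n\,\E\left\{\int|f_n-f|\right\}\ge\sum_A\sqrt{\frac{2p(A)(1-p(A))}\pi}\ge\frac m{\sqrt{3\pi}}.
\]
For large $m$, this exceeds $M(2\sqrt m+1)$.\qed

\end{document}
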